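# A short proof of the complexity of solving feasibility problems with regularized models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Birgin, Bueno, and Martínez bounded the iterations and evaluations of a regularization method for feasibility problems with expensive and cheap constraints. They assumed solvable subproblems and $p$th-order models whose errors satisfy Hölder-type estimates with exponent $\beta\in(0,1]$. This work gives a self-contained proof of their theorem, with explicit constants. The regularization parameter is replaced by a radius, and the step is measured in units of that radius. The analysis then reduces to two chains of inequalities and the usual count for a backtracking method. All $p\ge1$ and $\beta\in(0,1]$ are covered, once two misprints in the preprint's algorithm are corrected and a logarithm in its bounds is rounded up. With the descent test exactly as printed, the theorem is proved if $p=1$ or $\beta=1$ and is shown to fail otherwise.

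**Key words:** Complexity, feasibility problem, regularization, Hölder continuity.

**Mathematics Subject Classification (2010):** 90C30, 65K05, 90C60.

## 1 Introduction

In a system of equations and inequalities, some constraints are often much easier to handle than others. Bounds on the variables can be enforced at every iterate, whereas a constraint computed by a simulation should be evaluated as seldom as possible. A natural strategy is to keep the cheap constraints satisfied while reducing the sum of squares $\Phi$ of the violations of the expensive ones, with a regularized model standing in for $\Phi$.

For convex cheap constraints, the complexity of this strategy was studied in [3] using cubic regularization, and in [4] using the high-order models of [2]. Regularization methods that adapt to an unknown Hölder exponent were analyzed in [5, 7, 8]. Birgin, Bueno, and Martínez [1] allowed nonconvex cheap constraints, any order $p$, and any exponent $\beta\in(0,1]$. Their main result [1, Thm.3.3] assumes Hölder-type model errors and solvable subproblems (Assumptions A1 and A2 below). It states that a point with $\Phi\le\varepsilon$, or a $\gamma$-stationary point of $\sqrt\Phi$ subject to the cheap constraints, is found with

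$$O\left(|\log\varepsilon|\,\gamma^{\zeta}\omega_p^{1+\zeta/2}\right)\quad\text{and}\quad O\left(|\log\varepsilon|\left[\gamma^{\zeta}\omega_p^{1+\zeta/2}+\frac{1-\beta}{\nu}\,|\log(\gamma\sqrt\varepsilon)|+1\right]\right)$$

iterations and evaluations, respectively, for small tolerances. Here and throughout, $x^0$ is the initial point and

$$\nu=p+\beta-1\in(0,p],\qquad \zeta=-1-\frac1\nu,\qquad \omega_p=\begin{cases}\varepsilon,&\text{if }p=1,\\ \Phi(x^0),&\text{if }p>1.\end{cases}$$

The proof in [1] imports the analysis of the inner method from [8, Thms.2.3 and 2.4]. Analyses of such methods usually bound the regularization parameter $\sigma$ from above. For example, the argument for the related method of [5, Lemmas 3.3–3.6 and Thm.3.7] has three stages. One first finds a threshold for $\sigma$ that depends on the unknown step length. One then eliminates the step length by contradiction, treating the Lipschitz case separately. Finally, one substitutes the resulting fractional power of the tolerance into the decrease estimate.

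The present proof replaces these stages by a change of variables. It works with the radius $r$ defined by $\sigma r^p=\tau$, where $\tau$ is a fixed fraction of the stationarity tolerance. The descent test becomes an Armijo condition asking for a decrease $\alpha\tau r$. Two chains of inequalities show that it holds as soon as the error terms at distance $r$ are small compared with $\tau$. This condition does not involve the step, and it gives at once a radius of order $\tau^{1/\nu}$ and a decrease of order $\tau^{1+1/\nu}$. No earlier result is invoked, and the argument is the same for all $p$ and $\beta$.

The method, the form of its descent test, and the count of outer iterations come from [1, 8]. The two estimates from which Lemma 3.1 starts are standard [2], and the lower bound on the step that appears in its proof has counterparts in [7, Lem.2.3] and [5, (2.9)]. Relating a regularization parameter to a radius is also a known idea; see [11] and, for Newton's method with quadratic regularization, [9]. Counting steps by means of a lower bound on a radius is classical for trust-region methods [6], whose Hölder case is treated in [10]. The contribution here is the short argument obtained when the radius is chosen to bound the step from *below*.

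Section 2 states the algorithm and identifies two misprints in its description in [1]. Section 3 proves the complexity bounds for the corrected algorithm. Section 4, which is not needed for that proof, settles what happens with the descent test as printed. Section 5 contains final remarks.

**Notation.** The norm $\|\cdot\|$ is Euclidean and $\psi'$ is the Jacobian of $\psi$. The positive part $v_+$ and the minimum of two vectors are taken componentwise. Statements and formulas of [1] are quoted from the preprint revised on November 6, 2019.

## 2 The algorithm

We seek $x\in\mathbb R^n$ satisfying the expensive constraints

$$h(x)=0,\quad g(x)\le0\tag{1}$$

and the cheap constraints

$$\underline h(x)=0,\quad \underline g(x)\le0,\tag{2}$$

where the four vector-valued functions are continuously differentiable. Let $\Omega$ be the set of solutions to (2), and define

$$\Phi(x)=\tfrac12\left(\|h(x)\|^2+\|g(x)_+\|^2\right),\qquad G(x,\lambda,\mu)=\nabla\Phi(x)+\underline h'(x)^T\lambda+\underline g'(x)^T\mu .$$

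A triplet $(x,\lambda,\mu)$ is called *admissible* if $x\in\Omega$, $\mu\ge0$, and $\min\{\mu,-\underline g(x)\}=0$. The outer algorithm repeatedly tries to halve $\Phi$.

**Algorithm 2.1.** The data are $\varepsilon,\gamma,\theta,\sigma_{\min}>0$, $\alpha\in(0,1)$, an integer $p\ge1$, and $x^0\in\Omega$ with $\Phi(x^0)>\varepsilon$. Set $k\leftarrow0$.

**Step 1.** Call Algorithm 2.2 and denote its output by $(x^{k+1},\lambda^{k+1},\mu^{k+1})$.

**Step 2.** If $\varepsilon<\Phi(x^{k+1})\le\frac12\Phi(x^k)$, set $k\leftarrow k+1$ and return to Step 1. Otherwise, stop.

**Algorithm 2.2.** Set $\eta_k=\min\{0.99,\gamma\sqrt{\Phi(x^k)}\}$, $y\leftarrow x^k$, and $\sigma\leftarrow\sigma_{\min}$.

**Step 1.** Take a differentiable model $M_y$ of $\Phi$ around $y$.

**Step 2.** Compute an admissible triplet $(x,\lambda,\mu)$ with

$$M_y(x)+\sigma\|x-y\|^{p+1}\le M_y(y),\tag{3}$$

$$\left\|\nabla_x\left(M_y(x)+\sigma\|x-y\|^{p+1}\right)+\underline h'(x)^T\lambda+\underline g'(x)^T\mu\right\|\le\theta\|x-y\|^p.\tag{4}$$

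**Step 3.** Stop, returning $(x,\lambda,\mu)$, if

$$\Phi(x)\le\tfrac12\Phi(x^k)\tag{5}$$

or

$$\|G(x,\lambda,\mu)\|\le\eta_k.\tag{6}$$

**Step 4.** If

$$\Phi(x)\le\Phi(y)-\frac{\alpha}{\sigma^{1/p}}\left(\frac{\eta_k}{2p+4}\right)^{\frac{p+1}{p}},\tag{7}$$

*accept* $x$: set $y\leftarrow x$ and go to Step 1. Otherwise, *reject* $x$: set $\sigma\leftarrow2\sigma$ and go to Step 2.

An *iteration* of Algorithm 2.2 is completed each time a point is accepted. Counting the final, interrupted iteration as well would add one per call. We charge one *evaluation* of $\Phi$ and its derivatives for the starting point of each call and one for each trial point.

If Algorithm 2.1 stops with $\Phi(x^{k+1})>\varepsilon$, then (5) fails and (6) holds at the returned triplet, so $\|G\|<\gamma\sqrt{2\Phi(x^{k+1})}$. Dividing by $2\sqrt{\Phi(x^{k+1})}$ shows that $x^{k+1}$, with rescaled multipliers, satisfies the KKT conditions for minimizing $\sqrt\Phi$ on $\Omega$ with tolerance $\gamma/\sqrt2$.

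**Remark.** Two formulas differ from those printed in [1]. First, the factor $\sigma$ in (4) is absent from [1, (13)], although it is present in [1, Assumption A2]. Second, [1, (17)] has $\sigma$ where (7) has $\sigma^{1/p}$. We regard both as misprints. Section 4 shows that the second correction is necessary when $p>1$ and $\beta<1$.

## 3 Complexity results

**Assumption A1** *There are $L>0$ and $\beta\in(0,1]$ such that, for all $x,y\in\Omega$,*

$$\|\nabla\Phi(x)-\nabla M_y(x)\|\le L\|x-y\|^{\nu},\tag{8}$$

$$M_y(y)=\Phi(y),\qquad \Phi(x)\le M_y(x)+L\|x-y\|^{\nu+1}.\tag{9}$$

**Assumption A2** *For every $y\in\Omega$ and $\sigma>0$, some admissible triplet satisfies (3) and (4).*

Both follow from the assumptions with the same names in [1], where (8) and (9) are required on an open, convex, and bounded set containing $\Omega$.

Consider the call to Algorithm 2.2 made at iteration $k$. Define $\tau$ and the *radius* $r>0$ associated with the current $\sigma$ by

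$$\tau=\frac{\eta_k}{2p+4},\qquad \sigma r^p=\tau .$$

Then (7) reads

$$\Phi(x)\le\Phi(y)-\alpha\tau r.\tag{10}$$

A rejection multiplies $r$ by $2^{-1/p}$, and an acceptance leaves it unchanged. The next lemma says that a small radius is never reduced.

**Lemma 3.1** *Under Assumption A1, no trial point is rejected when*

$$Lr^\nu\le(1-\alpha)\tau\quad\text{and}\quad\theta r^p\le\tau.\tag{11}$$

*Proof:* Let $x$ reach Step 4, and write $\|x-y\|=tr$. The gradient of the regularization term has norm $(p+1)\sigma(tr)^p$. Since (6) fails, it follows from (4), (8), and (11) that

$$(2p+4)\tau<\|G(x,\lambda,\mu)\|\le L(tr)^\nu+\left(\theta+(p+1)\sigma\right)(tr)^p\le\tau\left(t^\nu+(p+2)t^p\right).$$

Hence $t>1$. Now (3), (9), (11), and $\nu\le p$ give

$$\Phi(y)-\Phi(x)\ge\sigma(tr)^{p+1}-L(tr)^{\nu+1}\ge\tau r\left(t^{p+1}-(1-\alpha)t^{\nu+1}\right)\ge\alpha\tau r,$$

which is (10). □

It remains to count. The following constants depend only on $\alpha,\beta,\theta,L,p$, and $\sigma_{\min}$. Let $a>0$ be the largest number such that

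$$La^\nu\le\frac{1-\alpha}{2p+4}\quad\text{and}\quad\max\{\theta,\sigma_{\min}\}\,a^p\le\frac1{2p+4},\tag{12}$$

and set

$$c_p=\frac{2^{-1/p}a}{2p+4},\qquad c_a=\log_2\frac{8}{(2p+4)\sigma_{\min}a^p}+\frac{1-\beta}{\nu}\log_2\frac1{0.99}.$$

We first bound the cost of one call.

**Theorem 3.1** *Under Assumptions A1 and A2, the call to Algorithm 2.2 at iteration $k$ stops after*

$$N_k\le\frac{\Phi(x^k)\,\eta_k^{\zeta}}{2\alpha c_p}\tag{13}$$

*iterations and at most $N_k+E$ evaluations, where*

$$E=\frac{1-\beta}{\nu}\left|\log_2(\gamma\sqrt\varepsilon)\right|+c_a .$$

*Proof:* Let $\bar r=a\eta_k^{1/\nu}$. Since $\eta_k<1$ and $\nu\le p$, we have $\bar r^p\le a^p\eta_k$. Thus, by (12), every $r\le\bar r$ satisfies (11), and the initial radius $(\tau/\sigma_{\min})^{1/p}$ is at least $\bar r$. By Lemma 3.1, throughout the call,

$$r\ge2^{-1/p}\,\bar r.\tag{14}$$

By (10) and (14), each acceptance reduces $\Phi(y)$ by at least $\alpha c_p\eta_k^{1+1/\nu}$. Accepted points violate (5), so these reductions add up to less than $\frac12\Phi(x^k)$. This proves (13).

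After $R$ rejections, $r^p=2^{-R}\tau/\sigma_{\min}$. So (14) gives

$$2^R\le\frac{2\tau}{\sigma_{\min}\bar r^p}=\frac{2\,\eta_k^{-(1-\beta)/\nu}}{(2p+4)\sigma_{\min}a^p}.$$

Since $\Phi(x^k)>\varepsilon$, we have $\eta_k\ge\min\{0.99,\gamma\sqrt\varepsilon\}$, and taking logarithms yields $R+2\le E$.

Step 2 can always be executed by Assumption A2, so the call stops at Step 3. Including its starting point and its last trial point, it uses $N_k+R+2$ evaluations. □

Adding over the calls gives the main theorem of [1].

**Theorem 3.2** *Let Assumptions A1 and A2 hold, and define*

$$K=\left\lceil\log_2\left(\Phi(x^0)/\varepsilon\right)\right\rceil,\qquad W=\max\left\{0.99^{\zeta}\,\Phi(x^0),\ \gamma^{\zeta}\omega_p^{1+\zeta/2}\right\}.$$

*Then Algorithm 2.1 stops after at most $K$ calls to Algorithm 2.2. Altogether, these calls perform at most*

$$\frac{KW}{2\alpha c_p}\tag{15}$$

*iterations and at most*

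$$K\left(\frac{W}{2\alpha c_p}+\frac{1-\beta}{p+\beta-1}\left|\log_2(\gamma\sqrt\varepsilon)\right|+c_a\right)\tag{16}$$

*evaluations of $\Phi$ and its derivatives.*

*Proof:* A call at iteration $k$ requires $\varepsilon<\Phi(x^k)\le2^{-k}\Phi(x^0)$, so $k<K$. The exponent $1+\zeta/2=(\nu-1)/(2\nu)$ is nonpositive if $p=1$ and positive if $p>1$. Therefore

$$\Phi(x^k)\,\eta_k^\zeta=\max\left\{0.99^\zeta\,\Phi(x^k),\ \gamma^\zeta\Phi(x^k)^{1+\zeta/2}\right\}\le W.\tag{17}$$

Summing the bounds of Theorem 3.1 completes the proof. □

**Remark.** Bounds (15) and (16) are [1, (27) and (28)], with the constants inherited from [8] replaced by explicit ones that depend on the same parameters. In [1, (28)], the factor $1/(2\alpha c_p)$ multiplies all three terms. That form follows from (16) on replacing $c_p$ by $\min\{c_p,1/2\}$. Also, [1] does not round up the logarithm in $K$. If $\varepsilon\le\Phi(x^0)/2$, the rounding is absorbed by halving $c_p$ once more. It cannot be dropped for all $\varepsilon$, because the evaluation bound would then tend to zero as $\varepsilon\uparrow\Phi(x^0)$.

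Except when $p=\beta=1$, summing (17) more carefully removes the factor $K$ from (15).

**Corollary 3.1** *Let Assumptions A1 and A2 hold with $(p,\beta)\ne(1,1)$, so that $d=1+\zeta/2\neq0$. Then the total number of iterations of Algorithm 2.2 is at most*

$$\frac1{2\alpha c_p}\left(2\cdot0.99^\zeta\,\Phi(x^0)+\frac{\gamma^\zeta\omega_p^{d}}{1-2^{-|d|}}\right),$$

*and the total number of evaluations exceeds it by at most $KE$.*

*Proof:* Bound the maximum in (17) by the sum of its two terms. Over all calls, the values $\Phi(x^k)$ add up to at most $2\Phi(x^0)$. The values $\Phi(x^k)^d$ are monotone in $k$, none exceeds $\omega_p^d$, and consecutive ones differ by a factor of at least $2^{|d|}$. Their sum is therefore at most $\omega_p^d/(1-2^{-|d|})$. Now apply Theorem 3.1. □

The remaining bounds of [1] use a regularity condition that excludes infeasible stationary points.

**Assumption A3** *There is $\kappa>0$ such that $\|G(x,\lambda,\mu)\|\ge\kappa\sqrt{\Phi(x)}$ for all admissible triplets.*

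This is [1, Assumption A3] with the multipliers rescaled by $\sqrt{\Phi(x)}$.

**Corollary 3.2** *Let Assumptions A1–A3 hold, and fix $\gamma\in(0,\kappa/\sqrt2]$. Then deleting test (6) does not change the algorithm, and a point of $\Omega$ with $\Phi\le\varepsilon$ is returned within the bounds (15) and (16). As $\varepsilon\to0$, the numbers of iterations and evaluations are:*

(a) *both $O(|\log\varepsilon|)$, if $\beta=1$;*

(b) *$O(|\log\varepsilon|)$ and $O(|\log\varepsilon|^2)$, respectively, if $\beta<1$ and $p>1$;*

(c) *both $O\big(\varepsilon^{\frac{\beta-1}{2\beta}}\big)$, if $\beta<1$ and $p=1$.*

*Proof:* If (5) fails, then $\|G\|\ge\kappa\sqrt{\Phi(x)}>\kappa\sqrt{\Phi(x^k)/2}\ge\eta_k$, so (6) fails too. Hence every call ends with (5), and Algorithm 2.1 can stop only with $\Phi\le\varepsilon$. Items (a) and (b) follow from Theorem 3.2. Item (c) follows from Corollary 3.1, since $KE=O(|\log\varepsilon|^2)$. □

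The choice $\gamma=\kappa/\sqrt2$, which still enters (7), gives [1, Thm.3.4 and Cor.3.1]. Item (c) improves the corresponding bound there by a factor $|\log\varepsilon|$.

## 4 Illustrative example

This section concerns the descent test as printed in [1, (17)], namely

$$\Phi(x)\le\Phi(y)-\alpha\,\tau^{(p+1)/p}/\sigma.\tag{18}$$

If $p=1$, tests (7) and (18) coincide.

If $\beta=1$, let $\bar\sigma=\max\{1,\sigma_{\min},\theta,L/(1-\alpha)\}$. For $\sigma\ge\bar\sigma$, condition (11) holds and (7) implies (18), so Lemma 3.1 excludes a rejection. Hence $\sigma\le2\bar\sigma$ throughout. Each acceptance reduces $\Phi$ by at least $\alpha\tau^{(p+1)/p}/(2\bar\sigma)$, and each call has at most $\log_2(2\bar\sigma/\sigma_{\min})$ rejections. Theorems 3.1 and 3.2 therefore hold for (18), with $c_p=(2p+4)^\zeta/(2\bar\sigma)$ and $c_a=\log_2(8\bar\sigma/\sigma_{\min})$.

In all other cases, the following example shows that, with test (18), bound (15) fails for every $c_p>0$ that depends only on $\alpha,\beta,\theta,L,p$, and $\sigma_{\min}$.

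**Example.** Fix $p\ge2$, $\beta\in(0,1)$, $\alpha$, $\theta$, and $\sigma_{\min}$. For a positive integer $j$, set

$$\sigma_*=2^j\sigma_{\min},\qquad s=(2\sigma_*)^{-\frac1{1-\beta}},\qquad\gamma=\frac{s^\nu}2,\qquad\delta=\frac\alpha{\sigma_*}\left(\frac\gamma{2p+4}\right)^{\frac{p+1}p}.$$

Take $j$ so large that $\sigma_*\ge1$, $\gamma\le0.99$, and $\delta\le1/4$. Let $n=1$, $x^0=0$, and $\varepsilon=1/2$, with cheap constraints

$$\sin(\pi x/s)=0,\qquad 0\le x\le\frac{3s}{4\delta}.$$

The only expensive constraint is $h(x)=0$, where $h$ is smooth and equals $\sqrt{2(1-\delta x/s)}$ on an open interval containing $[0,3s/(4\delta)]$. On that interval, $\Phi(x)=1-\delta x/s$. Thus $K=1$, $\eta_0=\gamma$, and $W=\gamma^\zeta$. Use the models

$$M_y(x)=\Phi(x)-|x-y|^{p+\beta}.$$

Estimates (8) and (9) hold on all of $\mathbb R$ with $L=p+\beta$. The derivative of $\sin(\pi x/s)$ is nonzero on $\Omega$. So, at any $x\in\Omega$, we may take $\mu=0$ and choose $\lambda$ to make the left-hand side of (4) vanish. Taking $x=y$ shows that Assumption A2 holds.

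Let $y\in\Omega$, $\Phi(y)>1/2$, and $\sigma\le\sigma_*$, so that $\sigma s^{1-\beta}\le1/2$. The point $x=y+s$ belongs to $\Omega$ and satisfies (3). With the multipliers just described,

$$G(x,\lambda,0)=s^\nu\left(p+\beta-(p+1)\sigma s^{1-\beta}\right)\ge s^\nu\left(\frac{p-1}2+\beta\right)>\gamma,\tag{19}$$

so (6) fails. Moreover, $\Phi(y)-\Phi(x)=\delta$, so (18) holds exactly when $\sigma=\sigma_*$.

With these trial points, the algorithm makes $j$ rejections and then accepts every point until (5) holds. It completes at least $1/(2\delta)-1$ iterations. Up to a factor independent of $j$,

$$\frac1\delta\quad\text{equals}\quad\gamma^{-\frac{p+1}p-\frac{1-\beta}\nu}=\gamma^{\zeta}\,\gamma^{-\frac{(p-1)(1-\beta)}{p\nu}}.$$

Since $\gamma\to0$ as $j\to\infty$, the ratio of the number of iterations to $KW$ is unbounded.

The example also applies if $\sigma$ is omitted from (4), as in [1, (13)]. In that case (19) holds with $\sigma$ replaced by $1\le\sigma_*$.

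## 5 Final remarks

Expressed in terms of the radius $r$, Algorithm 2.2 is a backtracking method with an Armijo test. Under Assumptions A1 and A2, its complexity follows from the single bound (14), which limits both the acceptances and the rejections. The exponent $1+1/\nu$ has a direct meaning: each accepted step gains at least a slope of order $\eta_k$ times a distance of order $\eta_k^{1/\nu}$.

The proofs of Theorems 3.1 and 3.2 use neither the boundedness of $\Omega$ nor the least-squares form of $\Phi$. They apply to any nonnegative, continuously differentiable measure of infeasibility whose models satisfy those two assumptions.
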